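# Generalization requires compression: a two-sided compression based bound for the non-compressed network

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression based bounds say that a large network generalizes if it is close to a network with a short description. We prove the converse for every learner that minimizes the training error plus a regularizer. Its expected generalization gap equals, up to universal constant factors, a compression cost: description length plus compression error, integrated over all resolutions. There is no logarithmic factor and no additive term. Apart from boundedness of the loss, nothing is assumed about the architecture, the regularizer or the data. In particular, a minimizer with gap $\delta$ on $n$ observations can be encoded with $O(n\delta^2/r^2)$ bits up to any error $r\gtrsim\sqrt\delta$, on the training sample and on the population simultaneously. The codebook depends on the distribution but not on the sample. For an arbitrary training algorithm, the optimal compression cost is equivalent to the absolute gap plus the distance from a regularized minimizer. This identifies the algorithms for which the compression bound is tight.

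## 1 Introduction

Deep networks often predict well although they have far more parameters than training examples. Explaining this requires a complexity measure other than the parameter count. Norm based bounds (Bartlett et al., 2017; Golowich et al., 2018) give one family of such measures. The recent bound of Shamir (2026) is free of the width and, for fixed operator norms, polynomial in the Frobenius norms.

Compression based bounds start from the observation that a trained network $\hat f$ can usually be replaced by a much smaller network $\hat g$ (Arora et al., 2018; Zhou et al., 2019; Lotfi et al., 2022). These bounds apply to $\hat g$. Suzuki, Abe and Nishimura (2020) showed how to transfer them to $\hat f$ itself; see also Hsu et al. (2021). Their analysis has three features that matter here. The compression error must be controlled on both the sample and the population. It costs less when it is resolved at finer scales than when it is paid as a single bias term. Finally, compressibility is attributed to explicit or implicit regularization, as a hypothesis.

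All of these results give sufficient conditions. They leave open whether a trained network can generalize for reasons that no compression argument detects. We show that this cannot happen for regularized risk minimization. Our contributions are as follows.

- We give a bound for the non-compressed network in terms of one compression cost (Theorem 1). Our main result is that **this bound is tight up to a universal constant for every regularized minimizer, every distribution and every sample size** (Theorem 2). Consequently, the gap of a minimizer vanishes if and only if it can be compressed to $o(n)$ bits with vanishing error (Corollary 2).
- For an arbitrary algorithm, including SGD, we prove that

$$\text{compression cost}\;\asymp\;|\text{generalization gap}|+\text{distance from regularized minimization}$$

(Theorem 3). In this sense, among algorithms that generalize, compressibility and implicit regularization are the same property.

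**Table 1.** "Original" indicates whether the bound applies to the non-compressed network. "Converse" indicates whether the complexity term is shown to be bounded by the actual gap of the trained network.

| Authors | Complexity term | Original | Converse |
|---|---|---|---|
| Arora et al. (2018) | Size of the compressed network | No | No |
| Suzuki et al. (2020) | Compressed model and a local Rademacher term | Yes | No |
| Li and Xu (2026) | Prior mass of balls around the network | Yes | Only for the supremum over the model |
| Theorems 1 and 2 | Compression cost over all resolutions | Yes | Yes, for all regularized minimizers |

**Other related work.** Classical converses to Occam's razor turn a distribution-free learner into a different learner that compresses (Board and Pitt, 1992; Moran and Yehudayoff, 2016). Our converse concerns the given learner on the given distribution. Vapnik and Chervonenkis (1991) and Mukherjee et al. (2006) characterize asymptotic consistency of risk minimization by one-sided convergence and by stability. Nagarajan and Kolter (2019) show that two-sided uniform convergence can be vacuous even when it is tailored to the algorithm and the distribution. Negrea et al. (2020) respond by constructing surrogate predictors in specific problems.

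Theorem 1 refines chained PAC-Bayes and rate-distortion bounds (Audibert and Bousquet, 2007; Asadi et al., 2018; Sefidgaran et al., 2022; Li and Xu, 2026). The converse uses the Bernoulli theorem of Bednorz and Latała (2014). We need its version for an index with a prescribed law, due to Liu and Zadik (2026), and we rederive the form we use by the lifting method of Liu (2025). Truncated distances, and their use for empirical processes, come from Talagrand (2021) and Bednorz and Martynek (2022). Our additions are the reduction from the actual, one-sided gap of a learner and the control of its compression error on its own training sample.

## 2 Preliminaries: problem setting and notation

We observe an i.i.d. sample $D_n=(z_i)_{i=1}^n$ from $P$, where $z_i=(x_i,y_i)$. Let $P_n$ be its empirical measure. For a network $f$ and a loss $\psi$, put

$$\ell_f(z)=\psi(y,f(x)),\qquad \hat\Psi(f)=P_n\ell_f,\qquad \Psi(f)=P\ell_f .$$

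Only the functions $\ell_f$ matter below. A *model* is therefore any set $\mathcal F$ indexing a uniformly bounded family of functions $\ell_f$. The main example is the set of networks of arbitrary depth and width with clipped output.

An *estimator* $\hat f\in\mathcal F$ may depend on $D_n$ and on additional randomness. Its generalization gap is

$$\operatorname{gap}(\hat f)=\mathrm E[\Psi(\hat f)-\hat\Psi(\hat f)].$$

All spaces are standard Borel and all given maps are jointly Borel, so suprema over a model are universally measurable. The symbols $C$, $\lesssim$ and $\asymp$ refer to universal constants.

**Assumption 1 (Bounded loss).** The losses of the models under discussion take values in $[0,M]$.

A common shift always achieves this. The value of $M$ enters a bound only where it is displayed.

**Assumption 2 (Regularizer).** A regularizer is a function $\Omega:\mathcal F\to(-\infty,\infty]$ that is bounded below, does not depend on the sample, and satisfies $\mathrm E\,\Omega(\hat f)<\infty$.

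We define the optimal value and the optimization error by

$$V(D_n)=\inf_{f\in\mathcal F}\{\hat\Psi(f)+\Omega(f)\},\qquad \operatorname{opt}_\Omega(\hat f)=\mathrm E[\hat\Psi(\hat f)+\Omega(\hat f)-V(D_n)].$$

No convexity or uniqueness of minimizers is assumed.

For a resolution $s>0$, let $\rho_s(x)=\min\{1,x^2/s^2\}$. We measure the error of compressing $f$ to $g$ by

$$d_s(f,g)=\inf_{c\in\mathbb R}\,(P+P_n)\,\rho_s(\ell_f-\ell_g-c).$$

The constant $c$ is free because constant functions have no generalization gap. For $p=1,2$ we also write

$$\operatorname{dist}_p(f,g)=\inf_c\big((P+P_n)|\ell_f-\ell_g-c|^p\big)^{1/p}.$$

Then $d_s\le \operatorname{dist}_2^2/s^2\le 2M^2/s^2$. The first inequality is an equality for $s\ge 2M$, since one may restrict to $|c|\le M$.

**Definition 1 (Compression cost).** A *prior* $\pi$ is a probability measure on some model, chosen independently of the sample. Put

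$$A_s(f)=\min_q\Big\{\frac{\mathrm{KL}(q\|\pi)}{n}+\int d_s(f,g)\,dq(g)\Big\},\qquad \mathcal C_\pi(f)=\int_0^\infty A_s(f)\,ds. \tag{1}$$

Here $q$ is the law of a randomly compressed network. If $\pi$ is discrete and $q$ is the point mass at $\hat g$, the first term is the code length of $\hat g$ divided by $n$. By the Gibbs variational principle, the minimizer is $dq\propto e^{-nd_s(f,\cdot)}d\pi$, and

$$A_s(f)=-\frac1n\log\int e^{-nd_s(f,g)}\,d\pi(g).$$

In particular, $A_s(f)$ is nonincreasing in $s$.

**Existing bounds for the non-compressed network.** Suzuki et al. (2020) bound the gap by the complexity of the compressed model plus a local Rademacher complexity, whose radius is governed by the compression error. Li and Xu (2026) give a single-scale $L_1$ bound and a multiscale $L_2$ bound in terms of the prior mass of balls around $f$. They note that neither dominates the other. Example 1 below shows that $\mathcal C_\pi$ is at most a constant times each of these two complexity terms.

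## 3 Two-sided compression bound for the non-compressed network

We begin with sufficiency, which holds for every training procedure.

**Theorem 1.** *For every prior $\pi$ and every estimator $\hat f$,*

$$|\operatorname{gap}(\hat f)|\le C\,\mathrm E\,\mathcal C_\pi(\hat f).$$

*Moreover, for each $t>0$, with probability at least $1-2e^{-t}$, all $f\in\mathcal F$ satisfy*

$$\Psi(f)\le\hat\Psi(f)+C\,\mathcal C_\pi(f)+CM\sqrt{t/n}.$$

The proof is in Appendix A.

**Example 1.** Let $H_p(r)=-\log\pi\{g:\operatorname{dist}_p(f,g)\le r\}$. For every $r>0$,

$$\mathcal C_\pi(f)\le 2r+3M\sqrt{\frac{H_1(r)}n},\qquad \mathcal C_\pi(f)\le 6r+10\int_r^\infty\sqrt{\frac{H_2(u)}n}\,du \tag{2}$$

(see Appendix A.3). The first estimate is the usual sum of a compression error and a code length term. In the second, radii above the compression error account for the compressed model, and smaller radii play the role of the local Rademacher term.

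### 3.1 Converse bound for regularized minimizers

**Theorem 2 (Main theorem).** *Let $\hat f$ be an estimator and let $\mu$ be its law. For every regularizer $\Omega$,*

$$\mathrm E\,\mathcal C_\mu(\hat f)\le C\big(|\operatorname{gap}(\hat f)|+\operatorname{opt}_\Omega(\hat f)\big).$$

*In particular, if $\hat f$ minimizes $\hat\Psi+\Omega$, then*

$$\operatorname{gap}(\hat f)\;\asymp\;\inf_\pi \mathrm E\,\mathcal C_\pi(\hat f)\;\asymp\;\mathrm E\,\mathcal C_\mu(\hat f).$$

The proof is in Appendices B.1 and B.2. One explicit prior is optimal up to a constant: the law of the same network retrained on a fresh sample.

**Example 2.** The equivalence covers global minimizers under weight decay, sparsity or rank penalties, and hard norm constraints, at any depth and width. It also covers Gibbs and variational posteriors. For these, take the model to be a set of distributions over networks, with the averaged loss and a relative entropy penalty. If $\Omega$ depends on a random initialization, the theorem applies conditionally on that initialization.

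Theorem 2 yields an actual code.

**Corollary 1.** *Let $\delta>0$ be at least the right-hand side of the inequality in Theorem 2, and let $\hat r^2\ge4M\delta$. There are a fixed list $g_1,g_2,\ldots\in\mathcal F$ and a data dependent index $\hat k$ such that*

$$\mathrm E\,\operatorname{dist}_2(\hat f,g_{\hat k})^2\le\hat r^2,\qquad \mathrm E\log\hat k\le\frac{4n\delta^2}{\hat r^2}.$$

**Corollary 2.** *Consider a sequence of problems with $n\to\infty$, a common $M$, and $\operatorname{opt}_\Omega(\hat f)\to0$. The model, regularizer and distribution may vary with $n$. Then $\operatorname{gap}(\hat f)\to0$ if and only if there are fixed lists and data dependent indices with*

$$\mathrm E\log\hat k=o(n)\qquad\text{and}\qquad \mathrm E\,\operatorname{dist}_2(\hat f,g_{\hat k})\to0 .$$

See Appendix B.3 for the proofs.

With noisy labels, compressing the loss can also compress the predictions. Take the hinge loss with outputs in $[-1,1]$, so that $\ell_f-\ell_g=y(g-f)$. Suppose each label $y=\pm1$ has conditional probability at least $\kappa$. Then $P(\ell_f-\ell_g-c)^2\ge2\kappa c^2$, and hence

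$$P_n(f-g)^2+P(f-g)^2\le(2+2/\kappa)\operatorname{dist}_2(f,g)^2 .$$

Thus Corollary 1 controls both of the $L_2$ distances that appear in the analysis of Suzuki et al. (2020).

### 3.2 Converse bound for arbitrary training algorithms

Some form of optimization is needed for a converse.

**Example 3.** Let $P$ be uniform on $\{0,1\}^N$, let $\ell_f(z)=\langle f,z\rangle \bmod 2$, and let $\hat f=z_1+\dots+z_n \bmod 2$ with $n\ge2$. Since $\hat f$ is independent of each single $z_i$, its gap is zero. However, for large $N$, every prior satisfies $\mathrm E\,\mathcal C_\pi(\hat f)\ge1/33$ (Appendix B.5).

We show that this lack of optimization is the only obstruction. Define the *minimization defect*

$$\operatorname{def}(\hat f)=\inf\Big\{\mathrm E\,(P+P_n)|\ell_{\hat f}-\ell_{\tilde f}|+\operatorname{opt}_\Omega(\tilde f)\Big\}.$$

The infimum is over all models, all estimators $\tilde f$ in them, and all regularizers. These may depend on $P$. The defect is small when $\hat f$ is close to a near minimizer of the training error plus some implicit penalty.

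**Theorem 3.** *For every estimator $\hat f$,*

$$\inf_\pi\mathrm E\,\mathcal C_\pi(\hat f)\;\asymp\;|\operatorname{gap}(\hat f)|+\operatorname{def}(\hat f).$$

The proof is in Appendix B.4. Hence the best expected bound from Theorem 1 is tight up to constants exactly when $\operatorname{def}(\hat f)\lesssim|\operatorname{gap}(\hat f)|$.

## 4 Conclusion

For regularized risk minimization, compression is necessary as well as sufficient for generalization, and the compression cost determines the expected gap up to universal constants. For other algorithms, the only additional term is the minimization defect.

The results have three limits.

- The optimal prior depends on the distribution, so Theorem 2 is a characterization and does not give a certificate computable from the sample.
- Compression means a short description relative to a codebook. Small width or rank cannot follow from generalization alone, since a model consisting of one large network has zero gap.
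- We do not prove that SGD has small defect in general. When it reaches zero training loss, the defect is zero and the converse is elementary. Theorem 2 is most informative when the gap is much smaller than the training loss.

## 5 Proof outline of Theorem 2

The starting point is the identity

$$\Delta:=\operatorname{gap}(\hat f)+\operatorname{opt}_\Omega(\hat f)=\int(\Psi+\Omega)\,d\mu-\mathrm E\,V(D_n). \tag{3}$$

Its right-hand side depends on the estimator only through $\mu$.

First, we form a sample by choosing one point from each of $n$ independent pairs. Every network drawn from $\mu$ competes in the minimization on every such sample. Thus (3) bounds a Rademacher process whose index has law $\mu$. The Bernoulli theorem then gives compressions of $\hat f$ at all resolutions that are accurate under $P$, with total cost $O(\Delta)$.

The main difficulty is accuracy under $P_n$, because a trained network can behave exceptionally at its own training points. Two-sided uniform convergence is unavailable, as (3) controls deviations in one direction only. We combine the compressions into one function $R$ whose empirical averages are controlled in both directions, and study the remainder $v$. Optimality bounds the empirical mean of $v$ from above, uniformly over the model. A one-sided contraction inequality turns this into a bound for the positive part of $v$. At $\hat f$, the expected empirical mean of $v$ is also bounded below, so the negative part is small too.

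# Appendix

Let $(z_i')_{i=1}^n$ be a second sample from $P$, independent of $(D_n,\hat f)$. We use the following notation.

| Notation | Definition |
|---|---|
| $w$, $w_i$ | the pairs $(z,z')$ and $(z_i,z_i')$ |
| $h_f(w)$ | $\ell_f(z')-\ell_f(z)\in[-M,M]$ |
| $Q$, $\hat Q$ | $P\otimes P$ and $P_n\otimes P$ |
| $Q_n$ | the empirical measure of $(w_i)_{i=1}^n$ |
| $s_j$ | $2^{-j}s_0$, where $s_0\ge2M$ is a free parameter |
| $[x]_s$ | $x$ clipped to $[-s,s]$ |
| $x^+$, $x^-$ | $\max\{x,0\}$ and $\max\{-x,0\}$ |

Note that $\hat Qh_f=\Psi(f)-\hat\Psi(f)$, and that averaging $Q_n$ over the second sample gives $\hat Q$. We have

$$\rho_s(x+y)\le2\rho_s(x)+2\rho_s(y),\qquad\int_0^\infty\rho_s(x)\,ds=2|x|. \tag{4}$$

For every nonincreasing function $A\ge0$,

$$\int_0^{s_0}A(s)\,ds\le\sum_{j\ge0}s_jA(s_j)\le2\int_0^{s_0}A(s)\,ds. \tag{5}$$

Finally,

$$d_s(f,g)\le(Q+\hat Q)\rho_s(h_f-h_g)\le6\,d_s(f,g). \tag{6}$$

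For the left inequality, take $c=(\ell_f-\ell_g)(z')$ and average over $z'\sim P$. The right inequality follows from (4).

## A Proof of Theorem 1

### A.1 Combining compressions at different resolutions

**Lemma 1.** *Let $X_0,X_1,\ldots$ be independent random variables in $[-M,M]$. Put*

$$R=\mathrm EX_0+\sum_{j\ge0}\mathrm E[X_{j+1}-X_j]_{s_j},\qquad G=\sum_{j\ge0}s_j\mathrm E\rho_{s_j}(X_{j+1}-X_j),$$

$$F(x)=\sum_{j\ge0}s_j\mathrm E\rho_{s_j}(x-X_j).$$

*Then $F(x)\asymp|x-R|+G$ for all $x\in[-M,M]$.*

*Proof.* By (4) and $\rho_{s_j}\le\rho_{s_{j+1}}$, we have $G\le6F(x)$.

Let $e_j=x-X_j$. Since $|e_0|\le s_0$, telescoping gives

$$x-R=\sum_{j\ge0}\mathrm E\big([e_j]_{s_j}-[e_{j+1}]_{s_{j+1}}-[e_j-e_{j+1}]_{s_j}\big).$$

The expression in parentheses vanishes when $|e_j|,|e_{j+1}|\le s_j/2$. Its absolute value is always at most $5s_j/2$. It is therefore bounded by $\frac52s_j\big(4\rho_{s_j}(e_j)+\rho_{s_{j+1}}(e_{j+1})\big)$, so

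$$|x-R|\le15F(x). \tag{7}$$

For the reverse inequality, take an independent copy $(X_j')$ and put $\delta_j=X'_{j+1}-X'_j$. Let $J$ be the first index with $|\delta_J|>s_J$. Set $x^*=X_J'$, or $x^*=\lim_jX_j'$ if $J=\infty$. For $j\le J$, Cauchy–Schwarz gives

$$(x^*-X_j')^2\le\Big(\sum_{i\ge j}s_i^{1/2}\Big)\sum_{j\le i<J}s_i^{-1/2}\delta_i^2\le4s_j^{1/2}\sum_{i\ge j}s_i^{3/2}\rho_{s_i}(\delta_i).$$

Divide by $s_j$ and sum over $j\le J$, using $\sum_{j\le i}s_j^{-1/2}\le4s_i^{-1/2}$. If $J<\infty$, the remaining indices contribute at most $\sum_{j>J}s_j=s_J\rho_{s_J}(\delta_J)$. Thus

$$\mathrm E\sum_js_j\rho_{s_j}(x^*-X_j')\le17G.$$

Moreover,

$$\rho_{s_j}(x^*-X_j)\le2\rho_{s_{j+1}}(x^*-X'_{j+1})+2\rho_{s_j}(X'_{j+1}-X_j).$$

It follows that $\mathrm EF(x^*)\le70G$. Fix a value $x^*\in[-M,M]$ with $F(x^*)\le70G$. Then $|x^*-R|\lesssim G$ by (7). By (4) and (5),

$$F(x)\le2F(x^*)+8|x-x^*|\lesssim G+|x-R|.\qquad\square$$

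A *chain* is a sequence $\mathbf q=(q_j)_{j\ge0}$ of probability measures on the model of $\pi$, with $q_0=\pi$. For each $w$, apply Lemma 1 to $X_j=h_{g_j}(w)$ with independent $g_j\sim q_j$. This defines bounded functions $R_{\mathbf q}(w)$ and $G_{\mathbf q}(w)$. Put

$$F_{f,\mathbf q}=\sum_{j\ge0}s_j\int\rho_{s_j}(h_f-h_g)\,dq_j(g),\qquad K(\mathbf q)=\frac1n\sum_{j\ge0}s_j\mathrm{KL}(q_j\|\pi).$$

Lemma 1 says that, pointwise in $w$,

$$F_{f,\mathbf q}\asymp|h_f-R_{\mathbf q}|+G_{\mathbf q}. \tag{8}$$

**Lemma 2.** *For each sign $\sigma=\pm1$ there is a bounded random variable $\xi_\sigma$, depending only on $(w_i)$, such that $\mathrm E\xi_\sigma\le0$ and, simultaneously for all chains,*

$$Q_n(\sigma R_{\mathbf q}+G_{\mathbf q})\le3K(\mathbf q)+6QG_{\mathbf q}+\xi_\sigma. \tag{9}$$

*It has the form $\xi_\sigma=\sigma Q_n\bar h+\zeta_\sigma$, where $\bar h=\int h_g\,d\pi(g)$ and $\mathrm E\exp(n\zeta_\sigma/(2s_0))\le1$.*

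*Proof.* For given $j,g,g'$, let $a=\sigma[h_{g'}-h_g]_{s_j}/s_j$. Then $|a|\le1$ and $a^2=\rho_{s_j}(h_{g'}-h_g)$. Also $Qa=0$, because $a$ changes sign when $z$ and $z'$ are exchanged.

The Taylor coefficients of $e^{x+x^2}$ are nonnegative and sum to $e^2<8$. Hence $e^{a+a^2}\le1+a+6a^2$, and

$$Y_j=\iint\exp\big(nQ_n(a+a^2)-6nQa^2\big)\,d\pi(g)\,d\pi(g')$$

satisfies $\mathrm EY_j\le1$. It also satisfies $|\log Y_j|\le7n$. The Gibbs variational principle gives

$$n\iint\big(Q_n(a+a^2)-6Qa^2\big)\,dq_j(g)\,dq_{j+1}(g')\le\mathrm{KL}(q_j\|\pi)+\mathrm{KL}(q_{j+1}\|\pi)+\log Y_j .$$

Multiply by $s_j/n$ and sum over $j$. This yields (9) with $\zeta_\sigma=n^{-1}\sum_js_j\log Y_j$.

Since $\sum_js_j=2s_0$, the arithmetic–geometric mean inequality gives the exponential moment bound. Jensen's inequality and $Q\bar h=0$ give $\mathrm E\xi_\sigma\le0$. $\square$

Averaging (9) over the second sample and dropping $G_{\mathbf q}\ge0$ on the left, we obtain for all chains

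$$\sigma\hat QR_{\mathbf q}\le3K(\mathbf q)+6QG_{\mathbf q}+\bar\xi_\sigma,\qquad\bar\xi_\sigma=\mathrm E[\xi_\sigma\mid D_n]. \tag{10}$$

### A.2 Completion of the proof

Given $f$ and $D_n$, let $q_j$ attain the minimum in (1) at $s=s_j$, for each $j\ge1$. By (5) and (6),

$$K(\mathbf q)+(Q+\hat Q)F_{f,\mathbf q}\le12\,\mathcal C_\pi(f)+8M^2/s_0, \tag{11}$$

where the last term accounts for $j=0$. Combining (8), (10) and (11) gives, for all $f$,

$$\sigma(\Psi(f)-\hat\Psi(f))\le\hat Q|h_f-R_{\mathbf q}|+\sigma\hat QR_{\mathbf q}\le C\big(\mathcal C_\pi(f)+M^2/s_0\big)+\bar\xi_\sigma .$$

For the first assertion, set $f=\hat f$, take expectations, and let $s_0\to\infty$.

The second assertion is trivial for $t>n$. Otherwise take $s_0=2M\sqrt{n/t}$. By Jensen's and Markov's inequalities, $\mathrm E[\zeta_1\mid D_n]\le2s_0t/n$ with probability at least $1-e^{-t}$. By Hoeffding's inequality, $\hat Q\bar h\le M\sqrt{t/(2n)}$ with probability at least $1-e^{-t}$. On both events, $\bar\xi_1+M^2/s_0\le CM\sqrt{t/n}$. $\square$

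### A.3 Proof of Example 1

Conditioning $\pi$ on the $\operatorname{dist}_p$-ball of radius $r$ costs relative entropy $H_p(r)$. By (4),

$$\int_0^\infty d_s(f,g)\,ds\le2\operatorname{dist}_1(f,g)\le2\sqrt2\operatorname{dist}_2(f,g).$$

For the first estimate, use the conditioned prior for $s\le t$ and $q=\pi$ for $s>t$. The total is at most $2r+tH_1(r)/n+2M^2/t$. Now optimize over $t$.

For the second, assume the right-hand side is finite. Put $r_k=2^{k+1}r$, $b_k=\sqrt{H_2(r_k)/n}$ and $t_k=r_k/b_k$, stopping at the first $k$ with $b_k=0$. On $(0,t_0]$, use the ball of radius $r_0$, at cost at most $r_0b_0+2\sqrt2r_0$. On $(t_{k-1},t_k]$, use the ball of radius $r_k$, at cost at most $r_kb_k+4r_{k-1}b_{k-1}$. Sum these costs and use $r_kb_k\le2\int_{r_k/2}^{r_k}\sqrt{H_2(u)/n}\,du$. $\square$

## B Derivation of the converse bounds

### B.1 Compression on the population (first half of Theorem 2)

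Define

$$\bar A_s(f)=-\frac1n\log\int e^{-nQ\rho_s(h_f-h_g)}\,d\mu(g).$$

This does not depend on the sample. With $\Delta$ as in (3), we claim that

$$\mathrm E\int_0^\infty\bar A_s(\hat f)\,ds\le C\Delta. \tag{12}$$

Fix the pairs $(w_i)$. For $\epsilon\in\{\pm1\}^n$, let the sample $D^\epsilon$ contain $z_i$ if $\epsilon_i=1$ and $z_i'$ otherwise. The definition of $V$ gives, for all $f$ and $\epsilon$,

$$2nV(D^\epsilon)\le a_f-\langle\epsilon,\tau_f\rangle,$$

where

$$\tau_f=(h_f(w_i))_{i=1}^n,\qquad a_f=\sum_i\big(\ell_f(z_i)+\ell_f(z_i')\big)+2n\Omega(f).$$

Apply Lemma 4 of Appendix C to $(\tau_f,a_f)$, with $f\sim\mu$ drawn independently of the pairs. Then average over the pairs. Each $D^\epsilon$ has the law of $D_n$, so (3) gives

$$\int_0^\infty\!\!\int\mathrm E\Big[-\log\int e^{-nQ_n\rho_s(h_f-h_g)}\,d\mu(g)\Big]d\mu(f)\,ds\le Cn\Delta .$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, independence of the pairs gives, for fixed $f$ and $g$,

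$$\mathrm E\,e^{-nQ_n\rho_s(h_f-h_g)}\le e^{-nQ\rho_s(h_f-h_g)/2}.$$

By Jensen's inequality and then Cauchy–Schwarz, the expected bracket above is at least

$$-\log\int e^{-nQ\rho_s(h_f-h_g)/2}\,d\mu(g)\ge\frac n2\bar A_s(f).$$

This proves (12). In particular, $\Delta\ge0$.

### B.2 Compression on the training sample (second half of Theorem 2)

The next lemma is proved one coordinate at a time, like the contraction principle of Ledoux and Talagrand (1991). It involves no symmetrization.

**Lemma 3 (One-sided contraction).** *Let $v_{f,i}$ be uniformly bounded functions, and let $a(f)$ be real-valued and bounded above. Then*

$$\mathrm E\sup_f\Big\{a(f)+\sum_{i=1}^n\Big(\tfrac12v_{f,i}^+(z_i)-2Pv_{f,i}^-\Big)\Big\}\le\mathrm E\sup_f\Big\{a(f)+\sum_{i=1}^nv_{f,i}(z_i)\Big\}.$$

*Proof.* Replace one summand at a time, conditioning on the other observations and absorbing their terms into $a$. It therefore suffices to treat $n=1$. Put

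$$S(z)=\sup_f\{a(f)+v_f(z)\},\qquad m=\sup_f\{a(f)-2Pv_f^-\}.$$

Choose $f_0$ attaining $m$ within $\eta>0$, and let $b=Pv_{f_0}^-$. Then $S(z)\ge m-\eta+2b-v_{f_0}^-(z)$. Consequently,

$$PS\ge m+b-\eta,\qquad P(m-S)^+\le b+\eta .$$

Considering the sign of $v_f(z)$ shows that $a(f)-2Pv_f^-+v_f^+(z)\le\max\{m,S(z)\}$ for every $f$. Average this inequality with $a(f)-2Pv_f^-\le m$. The left-hand side of the lemma is then at most

$$\tfrac12m+\tfrac12P\max\{m,S\}\le\tfrac12(m+PS+b+\eta)\le PS+\eta .$$

Let $\eta\to0$. $\square$

*Step 1: decomposition.* Take $\pi=\mu$. For each $f$, define a chain $\mathbf q^f$ by

$$dq_j^f(g)\propto e^{-nQ\rho_{s_j}(h_f-h_g)}\,d\mu(g)\qquad(j\ge1).$$

This chain depends on $f$ but not on either sample. Write $R_f,G_f,F_f$ for its associated functions, and put

$$v_f=h_f-R_f,\qquad\Gamma(f)=K(\mathbf q^f)+QF_f,\qquad\gamma=\mathrm E\,\Gamma(\hat f).$$

For $j\ge1$, the $j$-th term of $\Gamma(f)$ equals $s_j\bar A_{s_j}(f)$. The term $j=0$ is at most $4M^2/s_0$. By (5) and (12),

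$$\gamma\lesssim\Delta+M^2/s_0. \tag{13}$$

By (8) and Lemma 2, for all $f$ and both signs,

$$Q|v_f|+QG_f\le C\Gamma(f),\qquad Q_n(\sigma R_f+G_f)\le C\Gamma(f)+\xi_\sigma. \tag{14}$$

Evaluate the second inequality at $\hat f$ and take expectations. Adding the two signs, and separately using $\sigma=1$, gives

$$\mathrm EQ_nG_{\hat f}\le C\gamma,\qquad\mathrm EQ_nv_{\hat f}=\operatorname{gap}(\hat f)-\mathrm EQ_nR_{\hat f}\ge\operatorname{gap}(\hat f)-C\gamma. \tag{15}$$

*Step 2: the positive part of the remainder.* Restrict to networks with $\Omega(f)<\infty$. With the constant from (14), set

$$B(f)=\frac1n\sum_i\ell_f(z_i')+\Omega(f)+C\Gamma(f).$$

This function does not depend on $D_n$. The inequality $\hat\Psi(f)+\Omega(f)\ge V(D_n)$ and (14) with $\sigma=-1$ imply

$$\sup_f\{Q_nv_f-B(f)\}\le\xi_{-1}-V(D_n).$$

Condition on the second sample and apply Lemma 3 with $a=-nB$ and $v_{f,i}(z)=v_f(z,z_i')$. After taking expectations,

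$$\mathrm E\sup_f\Big\{\tfrac12Q_nv_f^+-\frac2n\sum_i\int v_f^-(z,z_i')\,dP(z)-B(f)\Big\}\le-\mathrm EV(D_n).$$

Now substitute $f=\hat f$, which is independent of the second sample. Using (3) and (14),

$$\tfrac12\mathrm EQ_nv_{\hat f}^+\le2\,\mathrm EQv_{\hat f}^-+\mathrm E[\Psi(\hat f)+\Omega(\hat f)]-\mathrm EV(D_n)+C\gamma\le\Delta+C\gamma. \tag{16}$$

*Step 3: conclusion.* Since $|v|=2v^+-v$, inequalities (15) and (16) give

$$\mathrm EQ_n|v_{\hat f}|\le4\Delta+|\operatorname{gap}(\hat f)|+C\gamma .$$

Hence, by (8) and (15),

$$\mathrm E\hat QF_{\hat f}=\mathrm EQ_nF_{\hat f}\lesssim\Delta+|\operatorname{gap}(\hat f)|+\gamma. \tag{17}$$

In (1), use $q_j^f$ at $s=s_j$ and $q=\mu$ for $s>s_0$. By (5) and (6),

$$\mathcal C_\mu(f)\le\Gamma(f)+\hat QF_f+2M^2/s_0 .$$

Take expectations at $\hat f$, insert (13) and (17), and let $s_0\to\infty$. We obtain

$$\mathrm E\,\mathcal C_\mu(\hat f)\lesssim\Delta+|\operatorname{gap}(\hat f)|\lesssim|\operatorname{gap}(\hat f)|+\operatorname{opt}_\Omega(\hat f).$$

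For an exact minimizer, $\operatorname{gap}(\hat f)=\Delta\ge0$, and Theorem 1 supplies the reverse inequality. This proves Theorem 2. $\square$

### B.3 Proofs of Corollaries 1 and 2

Let $s=\hat r^2/(2\delta)\ge2M$. Monotonicity of $A_s$ gives $\mathrm EA_s(\hat f)\le\delta/s$ for the prior $\mu$.

Draw $g_1,g_2,\ldots$ independently from $\mu$, and accept each $g_k$ with probability $e^{-nd_s(\hat f,g_k)}$. Given $(D_n,\hat f)$, the first accepted index is geometric with mean $e^{nA_s(\hat f)}$. Its expected logarithm is therefore at most $nA_s(\hat f)$. The accepted network has the law of the minimizer in (1), so its expected error $d_s$ is at most $A_s(\hat f)$. Thus

$$\mathrm E\min_k\Big\{\frac{\log k}n+d_s(\hat f,g_k)\Big\}\le\frac{2\delta}s .$$

Fix a list for which the same inequality holds, and let $\hat k$ attain the minimum. Since $d_s=\operatorname{dist}_2^2/s^2$, Corollary 1 follows.

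For the "only if" part of Corollary 2, take $\delta\to0$ and $\hat r^2=4M\delta$. Then $\mathrm E\log\hat k\le n\delta/M$.

For the "if" part, give $g_k$ the prior weight $1/(k(k+1))$. The first estimate in (2) yields

$$\mathcal C_\pi(\hat f)\le2\sqrt2\operatorname{dist}_2(\hat f,g_{\hat k})+3M\sqrt{(\log2+2\log\hat k)/n}.$$

Apply Theorem 1 and Jensen's inequality. $\square$

### B.4 Proof of Theorem 3

*Upper bound on the cost.* Let $(\tilde f,\Omega)$ be a candidate in the definition of the defect. Put $e=\mathrm E(P+P_n)|\ell_{\hat f}-\ell_{\tilde f}|$. By (4), every prior satisfies

$$\mathrm E\,\mathcal C_\pi(\hat f)\le2\,\mathrm E\,\mathcal C_\pi(\tilde f)+4e.$$

Also $|\operatorname{gap}(\tilde f)|\le|\operatorname{gap}(\hat f)|+e$. Apply Theorem 2 to $\tilde f$ and take the infimum over candidates.

*Lower bound on the cost.* By Theorem 1, it remains to show that $\operatorname{def}(\hat f)\lesssim\mathrm E\,\mathcal C_\pi(\hat f)$ for every $\pi$.

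Consider the model of pairs $(\mathbf q,c)$, where $\mathbf q$ is a chain and $c\in[0,M]$. Give it the loss and regularizer

$$\ell_{\mathbf q,c}(z)=c-\int R_{\mathbf q}(z,z')\,dP(z'),\qquad\Omega(\mathbf q,c)=3K(\mathbf q)+6QG_{\mathbf q}-c .$$

These losses are uniformly bounded, and $\Omega\ge-M$.

Let $\tilde f=(\hat{\mathbf q},\Psi(\hat f))$, where $\hat{\mathbf q}$ is the chain in (11) for $f=\hat f$. Since $\ell_f(z)=\Psi(f)-\int h_f(z,z')\,dP(z')$, inequalities (8) and (11) give

$$(P+P_n)|\ell_{\hat f}-\ell_{\tilde f}|\le(Q+\hat Q)|h_{\hat f}-R_{\hat{\mathbf q}}|\lesssim\mathcal C_\pi(\hat f)+M^2/s_0 .$$

The regularized training error of $(\mathbf q,c)$ equals $3K(\mathbf q)+6QG_{\mathbf q}-\hat QR_{\mathbf q}$. By (10), it is at least $-\bar\xi_1$ throughout the model, so $\mathrm EV(D_n)\ge0$. Again by (10), its value at $\tilde f$ is at most $6K(\hat{\mathbf q})+12QG_{\hat{\mathbf q}}+\bar\xi_{-1}$. Using (8) and (11),

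$$\operatorname{opt}_\Omega(\tilde f)\lesssim\mathrm E\,\mathcal C_\pi(\hat f)+M^2/s_0 .$$

Letting $s_0\to\infty$ bounds the defect. $\square$

### B.5 Proof of Example 3

For $f\ne f'$, the difference $\ell_f-\ell_{f'}$ is $0$ with probability $1/2$ and $\pm1$ otherwise. Hence $P\rho_1(\ell_f-\ell_{f'}-c)\ge1/8$ for every $c$.

By (4), for any $g$ in any model, at most one $f$ satisfies $\inf_cP\rho_1(\ell_f-\ell_g-c)<1/32$. Since $\hat f$ is uniform on $\{0,1\}^N$, Jensen's inequality gives, for $s\le1$,

$$\mathrm EA_s(\hat f)\ge-\frac1n\log\big(2^{-N}+e^{-n/32}\big).$$

The right-hand side exceeds $1/33$ for large $N$. Integrate over $s\in(0,1]$. $\square$

## C Auxiliary lemmas

The results in this section are known. For a bounded nonempty set $T\subset\mathbb R^d$, let $b(T)=\mathrm E\sup_{t\in T}\langle\epsilon,t\rangle$, where $\epsilon$ is uniform on $\{\pm1\}^d$. The following proposition combines the Bernoulli theorem (Bednorz and Latała, 2014, Theorem 1.1) with the majorizing measure theorem (Talagrand, 2021).

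**Proposition 1.** *There are sets $U_m\subset\mathbb R^d$, $m\ge0$, with $|U_0|=1$ and $|U_m|\le2^{2^m}$, such that every $t\in T$ can be written as $t=t'+t''$ with*

$$\|t'\|_1+\sum_{m\ge0}2^{m/2}\min_{\theta\in U_m}\|t''-\theta\|_2\le C\,b(T).$$

Put $\varphi_s(t)=\sum_i\rho_s(t_i)$. For a probability measure $\nu$ on Euclidean space, define

$$\Lambda_s(\nu)=-\int\log\Big(\int e^{-\varphi_s(t-u)}\,d\nu(u)\Big)d\nu(t)\ge0 .$$

The next lemma is a dual form of the lower bound of Liu and Zadik (2026). We derive it from Proposition 1 for completeness.

**Lemma 4.** *Let $\tau$ be a bounded random vector in $\mathbb R^n$ with law $\nu$, and let $a$ be an integrable random variable on the same space. Suppose $W:\{\pm1\}^n\to\mathbb R$ satisfies $W(\epsilon)\le a-\langle\epsilon,\tau\rangle$ almost surely, for every $\epsilon$. Then*

$$\int_0^\infty\Lambda_s(\nu)\,ds\le C\big(\mathrm Ea-\mathrm E_\epsilon W(\epsilon)\big).$$

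*Proof.* We first show that any $\nu$ carried by a bounded Borel set $T$ satisfies

$$\int_0^\infty\Lambda_s(\nu)\,ds\le Cb,\qquad b=b(T). \tag{18}$$

Proposition 1 gives $\operatorname{diam}T\le Cb$. By Jensen's inequality, $\Lambda_s(\nu)\le Cb^2/s^2$. This handles $s>b$.

For $s\le b$, put

$$B_s(t)=\min_{m\ge0,\ \theta\in U_m}\{2^m+\varphi_s(t-\theta)\}.$$

Partition $T$ according to the minimizing pair $(m(t),\theta(t))$, breaking ties in a fixed order. The weights $2^{-m-1-2^m}$ sum to at most one over all pairs. The entropy of the partition is therefore at most $2\int2^{m(t)}d\nu(t)$. Restrict the inner integral in $\Lambda_s$ to the cell of $t$, and apply Jensen's inequality and (4). This gives

$$\Lambda_s(\nu)\le\int\big(2\cdot2^{m(t)}+4\varphi_s(t-\theta(t))\big)\,d\nu(t)\le4\int B_s\,d\nu .$$

Write $t=t'+t''$ as in Proposition 1, and let $e_m$ be the distance from $t''$ to $U_m$. Choosing the first $m$ with $e_m\le2^{m/2}s$ yields

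$$B_s(t)\le2\varphi_s(t')+3\cdot2^m\le2\varphi_s(t')+3+3\sum_{k\ge0}2^k\,\mathbf 1\{s<2^{-k/2}e_k\}.$$

Hence

$$\int_0^bB_s(t)\,ds\le4\|t'\|_1+3b+3\sum_k2^{k/2}e_k\le Cb,$$

which proves (18).

Now take independent copies $(\tau^k,a^k)_{k\le N}$ and fix $\eta>0$. The event $\sum_ka^k\le N(\mathrm Ea+\eta)$ has probability $p_N\to1$. Let $\nu_N$ be the law of $(\tau^k)_{k\le N}$ conditioned on this event. It is carried by the compact set $T_N$ of all $(t^k)_{k\le N}$ such that

$$\sum_k\langle\epsilon^k,t^k\rangle\le N(\mathrm Ea+\eta)-\sum_kW(\epsilon^k)\qquad\text{for all }\epsilon^1,\ldots,\epsilon^N .$$

Thus $b(T_N)\le N(\mathrm Ea+\eta-\mathrm E_\epsilon W)$.

On the other hand, $\nu_N\le\nu^{\otimes N}/p_N$, and $e^{-\varphi_s}$ factors over the $N$ blocks. The function $\lambda_s(t)=-\log\int e^{-\varphi_s(t-u)}d\nu(u)$ takes values in $[0,n]$. Therefore

$$\Lambda_s(\nu_N)\ge\log p_N+\int\sum_k\lambda_s(t^k)\,d\nu_N\ge\log p_N+N\big(\Lambda_s(\nu)-n(1-p_N)\big).$$

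So $\liminf_N\Lambda_s(\nu_N)/N\ge\Lambda_s(\nu)$ for every $s$. Apply (18) to $\nu_N$, divide by $N$, use Fatou's lemma, and let $\eta\to0$. $\square$
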